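# A Fourth-Root Exponent for Multi-Agent Contracts with Weighted Matroid Rank Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Schlesinger and Shani showed that the multi-agent binary-action contract problem with weighted matroid rank rewards admits an EPTAS but no FPTAS in the oracle model. We determine how far their EPTAS can be improved, up to polylogarithmic factors in the exponent.

We first show that every randomized $(1-\varepsilon)$-approximation needs $2^{\Omega(\varepsilon^{-1/4})}$ value and demand queries, already for $O(\varepsilon^{-1/4})$ agents. We then give a deterministic algorithm for all matroids that uses only value queries and runs in time $2^{\tilde O(\varepsilon^{-1/4})}$ times a polynomial in the input size. Earlier results placed the exponent of $1/\varepsilon$ between $1/6$ and $1$. The algorithm rests on a decomposition theorem for matroids whose elements carry two linear objectives.

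## 1 Introduction

In the multi-agent contract model of Dütting et al. [DEFK23], each of $n$ agents privately chooses whether to work on a project. A set function $f$ gives the probability of success, and a principal encourages work by promising shares of the reward. Her problem is to choose the team and the shares that leave her the most in expectation.

Feldman, Schlesinger and Shani [FSS26] studied this problem for gross-substitutes rewards. They proved that it is APX-hard in general, and that *weighted matroid rank functions* (WMRFs) admit an EPTAS but no randomized FPTAS. For WMRFs, then, a $(1-\varepsilon)$-approximation takes time $h(1/\varepsilon)\cdot\mathrm{poly}$ for some superpolynomial $h$. How small can $h$ be?

The known bounds are far apart. The EPTAS of [FSS26] calls the scheme of [DKS23] for Budgeted Matroid Independent Set, which gives $h=2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Substituting the recent scheme of [DSS26] gives $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. In the other direction, the reduction of [FSS26], applied to the hard matroids of [DKS24], gives $2^{\Omega(\varepsilon^{-1/6})}$. We show that the correct exponent is $1/4$.

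### 1.1 Our Results

**The lower bound.** Our first result is unconditional.

**Main Theorem 1** (Theorem 3.1). *Every randomized $(1-\varepsilon)$-approximation for WMRF rewards makes $2^{\Omega(\varepsilon^{-1/4})}$ value and demand queries on some instance with $O(\varepsilon^{-1/4})$ agents.*

We use the matroids of [DKS24] and, as in [FSS26], make the utility quadratic in the weight of the team. The reduction of [FSS26] excludes small teams by adding a large constant to every weight, which shrinks the gap. We exclude them through the costs instead.

**A matching algorithm.** Most of the paper shows that no matroid is substantially harder.

**Main Theorem 2** (Theorem 5.1). *For WMRF rewards given by a value oracle, a $(1-\varepsilon)$-approximation can be computed deterministically in time $2^{O(\varepsilon^{-1/4}\log^{10}(1/\varepsilon))}$ times a polynomial in the input size.*

Consequently, the best error achievable in polynomial time under oracle access is $(\log n)^{-4+o(1)}$ (Corollary 5.3).

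The fourth root is the product of two square roots. The first comes from the objective. An error of $\eta$ along the tangent to a level curve of the utility costs only $O(\eta^2)$. It therefore suffices to match one linear function of the optimal team within $\eta=\sqrt\varepsilon$, while doing at least as well in a second. The other square root is our main technical result (Theorem 4.1): for integer data and ground sets of size $\mathrm{poly}(1/\eta)$, this task takes time $2^{\tilde O(\eta^{-1/2})}$ in every matroid.

### 1.2 Related Work

**Multi-agent contracts.** The model goes back to [BFN06]. Additive rewards admit an FPTAS, and submodular rewards admit a constant-factor approximation [DEFK23] but no PTAS [EFS24, DEFK25]. For WMRFs over partition matroids, [FSS26] give an FPTAS.

**Matroids with two linear objectives.** Exact-weight bases can be found in randomized pseudo-polynomial time in represented matroids [CGM92], but not in oracle matroids [DKS24]. The problem is fixed-parameter tractable in the largest weight [ERW24]. The EPTASs in [HL04, DKS23, DSS26] take time exponential in at least $1/\varepsilon$.

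**Borrowed techniques.** Grouping elements by size and fixing the group counts by matroid intersection follows Hassin and Levin [HL04]. We cut matroids by region growing [LR99], choosing the smaller of an out-region and an in-region as in Seymour's work on digraphs [Sey95]. Section 5 uses Lagrangian relaxation as in [RG96] and representative sets as in [DKS23].

## 2 Model and Preliminaries

**The contract problem.** Agent $i\in A=[n]$ has cost $c_i\ge0$. The cheapest contract under which exactly the agents in $S$ work gives the principal
$$g(S)=\Big(1-\sum_{i\in S}\frac{c_i}{f(S)-f(S-i)}\Big)f(S),$$
where $0/0=0$, and $g(S)=-\infty$ if a positive cost is divided by zero [DEFK23]. Let $\mathrm{OPT}=\max_S g(S)$. A randomized $(1-\varepsilon)$-approximation achieves $(1-\varepsilon)\mathrm{OPT}$ in expectation. Our lower bound also holds if it does so with probability at least $1/2$.

A value query returns $f(S)$. A demand query, given nonnegative prices $p$, returns an arbitrary maximizer of $f(S)-p(S)$. Throughout, a function on elements is extended to sets by summation.

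**WMRF rewards.** Here $f(S)\in[0,1]$ is the largest weight $w(I)$ of a subset $I\subseteq S$ that is independent in a matroid $\mathcal M$. We use three facts from [FSS26, Section 4].

- After discarding agents with $f(\{i\})=0$, value queries give the weights and an independence oracle.
- For independent $S$, we have $g(S)=(1-t(S))\,w(S)$, where $t_i=c_i/w_i$.
- Every $S$ has an independent subset $I$ with $f(I)=f(S)$ and $g(I)\ge g(S)$.

**Matroids.** For a basis $B$ and $z\notin B$, the *fundamental circuit* $\mathrm{Cir}(z)$ is the unique circuit in $B+z$. An element $e\in B$ lies in it if and only if $z\notin\mathrm{span}(B-e)$. Equivalently, $z$ lies in the fundamental circuit of $e$ in the dual matroid, with respect to the complement of $B$. A minimum-weight common basis of two oracle matroids can be found in polynomial time [Fra81].

## 3 A Lower Bound for WMRF Rewards

**Theorem 3.1.** *Let $\varepsilon\le1/128$ and $k=\lfloor(8\varepsilon)^{-1/4}\rfloor$. Every randomized $(1-\varepsilon)$-approximation for WMRF instances with $2k$ agents makes, in the worst case, at least*
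$$\frac{1}{2(k^2+1)}\binom{2k}{k}-1$$
*value and demand queries.*

We hide one optimal team among exponentially many candidates, and show that a query tests only one candidate.

### 3.1 The Hard Family

Let $A=[2k]$ and $\Sigma(S)=\sum_{i\in S}i$. On $k$-sets, $\Sigma$ takes $k^2+1$ values, all at most $2k^2$. By the symmetry $i\mapsto2k+1-i$, some most frequent value $T$ is at least $k(2k+1)/2$. Let $\mathcal Q$ be the family of $k$-sets with sum $T$, so $|\mathcal Q|\ge\binom{2k}{k}/(k^2+1)$.

The independent sets of $\mathcal M_0$ are the sets of size at most $k$ that are not in $\mathcal Q$. For $Q\in\mathcal Q$, let $\mathcal M_Q$ have $Q$ as one further independent set. These are matroids [DKS24, Lemma 2.2]. Exchanging one element of $Q$ changes its sum, and so gives an independent set of $\mathcal M_0$.

Put $Y=2T-k\ge2k^2$ and
$$w_i=\frac iY,\qquad c_i=\frac{i(i-1)}{Y^2}.$$
The resulting rewards lie in $[0,1]$.

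**Lemma 3.2.** *In $\mathcal M_Q$, the set $Q$ is optimal, and every other independent set has utility at most $(1-2\varepsilon)\mathrm{OPT}$.*

*Proof.* Since $t_i=(i-1)/Y$, an independent set $S$ satisfies
$$Y^2g(S)=\Sigma(S)\,\big(2T-(k-|S|)-\Sigma(S)\big).$$
For $|S|=k$ this is $T^2-(\Sigma(S)-T)^2$, which equals $T^2$ at $Q$ and is at most $T^2-1$ otherwise. For $|S|<k$ it is at most $(T-\frac12)^2\le T^2-1$. Finally, $1/T^2\ge1/(4k^4)\ge2\varepsilon$. ∎

### 3.2 Putting It Together

*Proof of Theorem 3.1.* We give each query at most one *suspect*.

For a value query $S$ with $|S|\ge k$, the suspect consists of the $k$ heaviest elements of $S$. If $Q\subseteq S$ is not the suspect, one exchange inside $S$ turns $Q$ into a heavier independent set of $\mathcal M_0$. So the answers for $\mathcal M_Q$ and $\mathcal M_0$ differ only if $Q$ is the suspect.

For a demand query $p$, the suspect consists of the $k$ agents with the largest $w_i-p_i$, with ties broken by index. Fix an independent set of $\mathcal M_0$ that maximizes $w-p$. It is a valid answer for $\mathcal M_0$. By the same exchange, it is valid for $\mathcal M_Q$ unless $Q$ is the suspect. Let the oracle return it whenever it is valid.

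Finally, suppose an output $S$ has utility above $(1-2\varepsilon)\mathrm{OPT}$. By Lemma 3.2 and Section 2, $Q$ is then a maximum-weight independent subset of $S$, so $Q$ is the suspect of $S$.

A deterministic algorithm with $q$ queries therefore exceeds $(1-2\varepsilon)\mathrm{OPT}$ only if $Q$ is among the at most $q+1$ suspects of its run on $\mathcal M_0$. A randomized $(1-\varepsilon)$-approximation exceeds this value with probability at least $1/2$ for every $Q$. Averaging over its random bits and a uniform $Q$ gives $q+1\ge|\mathcal Q|/2$. ∎

## 4 Independent Sets of Nearly Exact Size

In this section each element has a *size* $d$ and a *loss* $\ell$.

**Theorem 4.1.** *Let $\mathcal N$ be a matroid on $E$, given by an independence oracle, and let $U\ge\max\{2,|E|\}$ be an integer. Let $d:E\to\{1,\dots,U\}$, $\ell:E\to\{-U,\dots,U\}$ and $\eta\in[1/U,1]$. In deterministic time $2^{O(\eta^{-1/2}\log^{10}U)}$ one can compute a list of independent sets with the following property. For every independent set $B_0$, the list contains a set $X$ with*
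$$\ell(X)\le\ell(B_0)\qquad\text{and}\qquad|d(X)-d(B_0)|\le\eta\,d(B_0).$$

We view the elements as points $(d,\ell)$ in the plane, grouped into narrow classes by size. The algorithm searches over decompositions of the matroid that can be described by few half-planes (Section 4.1). We show that a locally optimal basis yields such a decomposition in which every class becomes flatter (Sections 4.2 and 4.3). Re-optimizing and repeating shrinks the area of the classes until each has at most two sizes (Section 4.4).

### 4.1 Classes and Decompositions

Fix $B_0\neq\emptyset$ and let $T=d(B_0)$. For a sufficiently large absolute constant $c$, set
$$\Lambda=\lceil c\log U\rceil,\qquad R=\lceil\Lambda^4\eta^{-1/2}\rceil,\qquad b=T/R^2.$$

**Preprocessing.** Guess $T$, $|B_0|$, and the fewer than $R$ elements of $B_0$ with size above $T/R$. There are $U^{O(R)}$ guesses. Contract these elements, delete all other elements of size above $T/R$, and truncate so that the rest of $B_0$ is a basis. We keep the names $\mathcal N,E,B_0$, and the value of $T$.

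Next, replace $\ell(e)$ by $2U^3\ell(e)+d(e)^2$. Since $\sum_e d(e)^2\le U^3$, an inequality $\ell(X)\le\ell(B_0)$ for the new loss implies the same for the old one. Moreover:

> (∗) Three elements with distinct sizes form a triangle of area at least $1/2$.

Indeed, the determinant with rows $(1,d(e),\ell(e))$ is a multiple of $2U^3$ plus a nonzero Vandermonde determinant of absolute value below $U^3$.

**Classes.** The *classes* are the nonempty sets $C=\{e:(1+1/R)^j\le d(e)<(1+1/R)^{j+1}\}$. There are $m\le R\Lambda$ of them. Put $\theta_C=(1+1/R)^jR/T\in(0,1]$, and $\theta(e)=\theta_C$ for $e\in C$. Sizes within $C$ differ by less than $\theta_Cb$.

The *profile* of a set $X$ is $\chi(X)=(|X\cap C|)_C$. Every set $B$ with the profile of $B_0$ has $\theta(B)\le R$.

Within a minor, the *width* of a class is the largest difference in $d$ between two of its elements. For a function $\sigma=\ell+\lambda d$, its *$\sigma$-height* is the largest difference in $\sigma$. A *slice* is the intersection of a class with a closed half-plane. There are $U^{O(1)}$ slices, and they can be listed in that time.

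**Decompositions.** A *split* of a minor $\mathcal N'$ is an ordered partition $(E_1,\dots,E_q)$ of its ground set. Its $j$-th *block* is obtained by restricting $\mathcal N'$ to $E_1\cup\dots\cup E_j$ and contracting $E_1\cup\dots\cup E_{j-1}$. A union of bases, one from each block, is a basis of $\mathcal N'$. We say that such a basis *respects* the split. In particular, $B$ respects $(E_1,E_2)$ if and only if $B\cap E_1$ spans $E_1$.

A split is *short* if it is described by a list of at most $R\Lambda^3$ rules and a default index. A rule consists of a slice or a singleton, together with an index. Each element goes to the part named by the first rule containing it, or to the default part if there is none.

The *decomposition* of depth $0$ has the single block $\mathcal N'$. A decomposition of depth $h+1$ is obtained by applying a short split, possibly trivial, to each block of a decomposition of depth $h$. A basis respects it if it is a union of bases of the final blocks. It is *complete* if, in every final block, every class has at most two distinct sizes.

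**Lemma 4.2** (Search). *In time $2^{O(R\Lambda^6)}$ one can compute a list of bases of $\mathcal N$ with the following property. If $B$ respects a complete decomposition of depth at most $\Lambda^2$, then some $X$ in the list has $d(X)=d(B)$ and $\ell(X)\le\ell(B)$.*

*Proof.* Given a minor and a remaining depth, we compute a table that stores, for each total size, the best basis found.

If every class has at most two sizes, try all $U^{O(m)}$ ways to prescribe the number of elements of each size. Each is solved exactly by weighted intersection with a partition matroid. Otherwise, if the remaining depth is positive, try all $U^{O(R\Lambda^3)}$ short splits. For each, recurse on its at most $U$ blocks and combine their tables by dynamic programming over the total size, which is at most $U^2$.

Correctness follows by induction on the depth. With depth $\Lambda^2$, the time is $U^{O(R\Lambda^5)}$. ∎

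### 4.2 Growing a Region

Consider any matroid on a subset of $E$, with a basis $B$ and an element $z_0$. Suppose all classes have width at most $\omega$, where $0<\omega\le b$. Fix $\sigma=\ell+\lambda d$ and $s>0$, and put
$$p(e)=(d(e),\sigma(e)),\qquad K=\frac{s}{12\Lambda b\omega}.$$

A *route* to an element $z$ is a basis $X$ with $\chi(X)=\chi(B)+\chi(\{z_0\})-\chi(\{z\})$. Its *displacement at $z$* is
$$(x,y)=p(X)-p(B)+p(z)-p(z_0).$$
A route to $z$ is also a route to every other element of the class of $z$.

We grow a region of elements that have routes with small $y+Kx^2$. The difficulty is to keep the region close to a single slice in each class.

**Lemma 4.3** (Growth). *There is a sequence of distinct elements with nondecreasing times in $[0,\Lambda]$, starting with $z_0$ at time $0$, that has the following properties. Here $Z_\tau$ is the set of elements with time at most $\tau$.*

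1. *If $z\in Z_\tau\setminus B$, then $\mathrm{Cir}(z)\subseteq Z_\tau$.*
2. *If $\tau+\theta_C\le\Lambda$, then some slice $D$ of $C$, restricted to the present ground set, satisfies $Z_\tau\cap C\subseteq D\subseteq Z_{\tau+\theta_C}$.*
3. *If $z\in Z_\tau$ and $\tau+1\le\Lambda$, then $Z_{\tau+1}$ contains every $z'$ in the class of $z$ with $\sigma(z')\le\sigma(z)+s/2$.*
4. *Every $z\in Z_\Lambda$ has a route $X$ with $|x|\le\Lambda b$ and $y+Kx^2\le\Lambda s$. All elements of $X\triangle B$ precede $z$, with one exception: $X\triangle B$ may contain $z$ if $z\in B$ lies in the fundamental circuit of a preceding element.*

*The same holds with $(d,\sigma)$ replaced by $(-d,-\sigma)$.*

*Proof.* For a distribution $\pi$ over routes to $z$, with displacements taken at $z$, define
$$\Phi_z(\pi)=\mathbb E[\,y+Kx^2\,]+K\,(\mathbb E[x])^2.$$
If $z'$ is in the class of $z$ and $p(z')-p(z)=(\alpha,\beta)$, then
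$$\Phi_{z'}(\pi)=\Phi_z(\pi)+\beta+4K\,\mathbb E[x]\,\alpha+2K\alpha^2.\tag{1}$$

We add elements one at a time. An element $z$ added at time $\tau$ receives a distribution $\pi_z$ with $\Phi_z(\pi_z)\le s\tau$. Each route in its support has $|x|\le b\tau$ and satisfies the condition on $X\triangle B$ in property 4. For $z_0$ we use the single route $B$.

Adding $z$ to the sequence at time $\tau$ triggers the steps below, where $C$ is the class of $z$. Steps are executed in order of time, up to time $\Lambda$, and skip elements already added.

*Circuit step (at once, before anything else is added).* If $z\notin B$, add each new $e\in\mathrm{Cir}(z)$ at time $\tau$. Obtain $\pi_e$ from $\pi_z$ by the map $X\mapsto X+z-e$.

To check that this gives a basis, note that $X\triangle B$ consists of elements preceding $z$. Hence $e\in X$ and $z\notin X$. The circuits of the elements of $X\setminus B$ were added before $z$, so they avoid $e$. Thus $X-e\subseteq\mathrm{span}(B-e)$, whereas $z\notin\mathrm{span}(B-e)$. So $X+z-e$ is a route to $e$, and its displacement is unchanged.

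*Climbing step (at time $\tau+1$).* Add every $z'\in C$ with $\sigma(z')\le\sigma(z)+s/2$, and set $\pi_{z'}=\pi_z$. By (1), the potential grows by at most $s/2+6K\Lambda b\omega=s$. Each $|x|$ grows by at most $b$.

*Mixing step (at time $\tau+\theta_C$).* For $e\in C$, write $p(e)-p(z)=(\alpha_e,\beta_e)$. Then $|\alpha_e|\le\delta:=\min\{\omega,\theta_Cb\}$. Let $\bar x(\pi)$ denote $\mathbb E[x]$ with displacements taken at $z$. Let $\pi^*$ minimize $\Phi_z$ over the convex hull of $\{\pi_e:e\in Z_\tau\cap C\}$.

The function $\Phi_z$ is linear in $\pi$ apart from the term $K\bar x(\pi)^2$. First-order optimality therefore gives, for $e\in Z_\tau\cap C$,
$$\Phi_z(\pi_e)\ge\Phi_z(\pi^*)+K\Delta_e^2,\qquad\text{where }\Delta_e=\bar x(\pi_e)-\bar x(\pi^*).$$
Define the affine function $h(e)=\Phi_z(\pi^*)+\beta_e+4K\bar x(\pi^*)\alpha_e$. By (1), every $e\in Z_\tau\cap C$ satisfies
$$s\tau\ \ge\ \Phi_e(\pi_e)\ \ge\ h(e)+K(\Delta_e^2+4\Delta_e\alpha_e+2\alpha_e^2)\ \ge\ h(e)-2K\delta^2.$$
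So the slice $D=\{e\in C:h(e)\le s\tau+2K\delta^2\}$ contains $Z_\tau\cap C$. Add every new $e\in D$, with $\pi_e=\pi^*$. This preserves the invariant, because
$$\Phi_e(\pi^*)=h(e)+2K\alpha_e^2\le s\tau+4K\omega\theta_Cb\le s(\tau+\theta_C).$$
Each route in the support of $\pi^*$ has $|x|\le b\tau$ at some element of $C$, and hence $|x|\le b(\tau+\theta_C)$ at $e$.

The process is finite, since each element is added at most once. Circuit steps give property 1, and climbing steps give property 3. Property 2 follows from the mixing step of the last element of $Z_\tau\cap C$; if there is no such element, take $D=\emptyset$. Property 4 holds because $\mathbb E[y+Kx^2]\le\Phi_z(\pi_z)\le\Lambda s$. The argument did not use the signs of $d$ and $\sigma$. ∎

### 4.3 Flattening the Classes

**Lemma 4.4** (Flattening). *Let $\mathcal N'$ be a minor of $\mathcal N$ in which every class has width at most $\omega\le b$ and $\sigma$-height at most $H$, where $\omega,H>0$. Let $B$ be a basis with $\theta(B)\le R$. Suppose that every basis $X$ with $\chi(X)=\chi(B)$ and $|d(X)-d(B)|\le3\Lambda b$ satisfies*
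$$\sigma(X)-\sigma(B)\ \ge\ -\frac{H}{\Lambda^3b\omega}\,\big(d(X)-d(B)\big)^2.\tag{2}$$
*Then $B$ respects a decomposition of $\mathcal N'$ of depth at most $\Lambda$ in whose blocks every class has $\sigma$-height at most $H/8$.*

*Proof.* The hypotheses pass to the blocks of any split that $B$ respects, since a basis of one block extends by $B$ in the others. Set $s=H/(24\Lambda)$. The coefficient in (2) is then at most $K/3$, as $\Lambda\ge864$.

We repeatedly remove a set from the current minor, and write $B$ for the part of the basis that remains. We continue as long as some class contains elements $z_0,z_1$ with
$$\sigma(z_1)-\sigma(z_0)>H/8=3\Lambda s.$$
Given such a pair, grow $(Z_\tau)$ from $z_0$ by Lemma 4.3. Also grow $(Z'_\tau)$ from $z_1$ in the dual matroid, using the complement of $B$ and the points $-p$.

**The regions are disjoint.** Suppose not. Let $z$ be the first element of the dual sequence that lies in $Z:=Z_\Lambda$. Property 4 gives a route $X$ to $z$ with $X\triangle B\subseteq Z$. It also gives a dual route to $z$, whose complement is a basis $X'$ of the current minor. Let their displacements be $(x,y)$ and $(x',y')$.

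The exception in property 4 cannot occur for the dual route. It would mean that $z\notin B$ and that some element preceding $z$ in the dual sequence lies in $\mathrm{Cir}(z)\subseteq Z$. Hence $X'$ agrees with $B$ on $Z$.

By property 1, $B\cap Z$ is a basis of $Z$, and so is $X\cap Z$. Therefore $X''=(X\cap Z)\cup(X'\setminus Z)$ is a basis. The definitions of route and displacement give $\chi(X'')=\chi(B)$ and
$$p(X'')-p(B)=(x,y)+(x',y')-\big(p(z_1)-p(z_0)\big).$$
Call this vector $(x'',y'')$. Then $|x''|\le3\Lambda b$ and $x''^2\le3(x^2+x'^2+\omega^2)$. Since $K\omega^2\le s$,
$$y''+\tfrac K3x''^2\le2\Lambda s+K\omega^2-\big(\sigma(z_1)-\sigma(z_0)\big)<0,$$
contradicting (2).

**Cutting off the smaller region.** Let $(V_\tau)$ be whichever of the two families has fewer elements at time $\Lambda$. Define
$$\varphi(V)=(\text{number of classes meeting }V)+\theta(B\cap V).$$
Since $1\le\varphi(V_\tau)\le2U$, some integer $i\in[0,\Lambda-4]$ satisfies $\varphi(V_{i+4})\le2\varphi(V_i)$. For $\tau\in[i+2,i+3]$, define a set $F$ as follows.

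- If $V=Z$, take slices with $Z_{\tau-\theta_C}\cap C\subseteq D_C\subseteq Z_\tau$, and let $F=\bigcup_CD_C\cup(B\cap Z_\tau)$. By property 1, $B\cap F$ spans $F$. We call $F$ a *lower* part and contract it.
- If $V=Z'$, take slices with $Z'_\tau\cap C\subseteq D_C\subseteq Z'_{\tau+\theta_C}$, and let $F=\big(\bigcup_CD_C\big)\setminus(B\setminus Z'_\tau)$. An element $z\notin B\cup F$ lies outside $Z'_\tau$. By property 1 in the dual, $\mathrm{Cir}(z)$ then avoids $B\cap Z'_\tau=B\cap F$. So $B\setminus F$ spans the complement of $F$. We call $F$ an *upper* part and delete it.

In both cases $V_{i+1}\subseteq F\subseteq V_{i+4}$. Call the elements of $F\triangle\bigcup_CD_C$ *exceptional*. An exceptional element $e$ belongs to $B\cap V_{i+4}$, and its time lies in $(\tau-\theta(e),\tau]$ in the first case and in $(\tau,\tau+\theta(e)]$ in the second. For uniformly random $\tau$, this has probability at most $\theta(e)$. We can thus fix $\tau$ so that the nonempty slices and the exceptional elements together number at most $\varphi(V_{i+4})\le2\varphi(V_i)$.

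**The resulting split is short.** Each removal takes away $z_0$ or $z_1$, so the process ends. List the lower parts in order of removal, then the remainder, then the upper parts in reverse order. The original basis respects this split.

To describe the split, first give one rule for each exceptional element, naming its part. Then list the slices in order of removal. The remainder is the default part.

The number of rules is at most the sum of $2\varphi(V_i)$ over all removals. The sets $V_i$ of different removals are disjoint, so their $\theta$-terms sum to at most $R$. If a class meets $V_i$, then by property 3 the removal either empties it or reduces its height by at least $s/2$. This happens at most $2H/s+1=48\Lambda+1$ times per class. The number of rules is therefore at most
$$2\big(R+m(48\Lambda+1)\big)\le R\Lambda^3.$$

The remainder has the required heights. Every other part has at most half the elements of $\mathcal N'$, because the two regions were disjoint. Recursing on those blocks gives depth at most $\log_2U\le\Lambda$. ∎

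### 4.4 Shrinking the Area

To obtain condition (2), we minimize the loss plus a convex penalty on the total size. We use a hyperbolic cosine, which keeps the size nearly fixed and whose curvature is controlled by its slope.

**Lemma 4.5.** *Some basis $B$ with $\ell(B)\le\ell(B_0)$ and $|d(B)-d(B_0)|\le\eta T$ respects a complete decomposition of depth at most $\Lambda^2$.*

*Proof.* If $b<1$, every class has a single size and we take $B=B_0$. Assume $b\ge1$.

We maintain a decomposition, a basis $B$ that respects it and has the profile of $B_0$, and numbers $\lambda,\omega,H$. In every block, every class has width at most $\omega$ and $(\ell+\lambda d)$-height at most $H$. We start with the trivial decomposition, $B=B_0$, $\lambda=0$, $\omega=b$ and $H=6U^4$.

Each stage halves $\omega$ or $H$ and adds at most $\Lambda$ to the depth. We stop once $\omega H<1$, which takes at most $\Lambda$ stages. A triangle within one class of one block then has area below $1/2$, so the decomposition is complete by (∗).

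**One stage.** Let $\kappa=H/\omega$. Since $\omega H\ge1$, we have $\kappa\ge1/b^2$. Let $\mathcal F$ be the set of bases that respect the decomposition and have the same profile as $B$ in every block. Choose
$$(\lambda_0,L,\gamma)=\begin{cases}\big(\lambda,\ \Lambda^3b,\ \kappa\Lambda^3b\big)&\text{if }|\lambda|>\Lambda\kappa\quad(\text{type I}),\\ \big(0,\ \Lambda^6b,\ 1/(2\Lambda b)\big)&\text{otherwise}\quad(\text{type II}).\end{cases}$$
Let $B'$ minimize
$$\ell(X)+\lambda_0d(X)+\gamma\cosh\frac{d(X)-d(B)}L$$
over $X\in\mathcal F$. Put $\xi=(d(B')-d(B))/L$, $\lambda'=\lambda_0+(\gamma/L)\sinh\xi$ and $\sigma=\ell+\lambda'd$. Every class in every block has $\sigma$-height at most $H'=H+|\lambda'-\lambda|\omega$.

Let $X\in\mathcal F$, and suppose $x=d(X)-d(B')$ satisfies $|x|\le3\Lambda b\le L\ln2$. Between $\xi$ and $\xi+x/L$, the function $\cosh$ is at most $2\cosh\xi$. Optimality of $B'$, Taylor's theorem and $\cosh\xi\le1+|\sinh\xi|$ give
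$$\sigma(X)-\sigma(B')\ \ge\ -\frac{\gamma\cosh\xi}{L^2}\,x^2\ \ge\ -\frac{\gamma/L+|\lambda'-\lambda_0|}{L}\,x^2.$$
In type I, the last numerator equals $\kappa+|\lambda'-\lambda|=H'/\omega$. In type II, it is at most $\kappa+\Lambda\kappa+|\lambda'-\lambda|\le\Lambda^3H'/\omega$. In both types, (2) holds for $B'$ and $H'$ in every block.

Apply Lemma 4.4 to every block, and replace $B$ by $B'$. The new $\sigma$-heights are at most $H'/8$. There are two cases.

- If $|\lambda'-\lambda|\le3\kappa$, then $H'/8\le H/2$. Replace $\lambda$ by $\lambda'$ and halve $H$.
- Otherwise, take two elements of one class in one new block. They differ by at most $H$ in $\ell+\lambda d$ and by at most $H'/8$ in $\ell+\lambda'd$. So their sizes differ by at most $(H+H'/8)/|\lambda'-\lambda|\le3\omega/8+\omega/8$. Keep $\lambda$ and halve $\omega$.

**The change in size.** Comparing $B'$ with the basis $B$ at the start of the stage gives
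$$\gamma(\cosh\xi-1)\le(\ell+\lambda_0d)(B)-(\ell+\lambda_0d)(B').\tag{3}$$
In type I, the right side is at most $UH\le U\gamma$, because the two bases have the same profile in every block. In type II, it is at most $6U^5$, and $1/\gamma\le2\Lambda U^2$. Either way $|\xi|\le\Lambda$. Over all stages, the size changes by at most $\Lambda^2\cdot\Lambda^6b=\Lambda^8T/R^2\le\eta T$.

**The change in loss.** By (3), a type II stage lowers $\ell$ by at least $\gamma|\sinh\xi|-\gamma=\Lambda^6b|\lambda'|-\gamma$. A type I stage raises it by at most $\Lambda^4b|\lambda|$.

A type I stage has $\lambda\ne0$, so some earlier type II stage replaced $\lambda$. Charge it to the latest such stage, and let $\lambda^*$ be the value set there. Each later replacement was of type I and multiplied $|\lambda|$ by at most $1+3/\Lambda$. Hence $|\lambda|\le e^3|\lambda^*|$, and that type II stage is charged at most $e^3\Lambda^5b|\lambda^*|\le\Lambda^6b|\lambda^*|$ in total.

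The net increase in $\ell$ is therefore at most $\Lambda\cdot\frac1{2\Lambda b}<1$. Since $\ell$ is integral, there is no increase. ∎

### 4.5 Putting It All Together

*Proof of Theorem 4.1.* For each guess in the preprocessing, run Lemma 4.2 and add the contracted elements back to every listed basis. Output all these sets and $\emptyset$. For the guess that matches $B_0$, Lemmas 4.5 and 4.2 give the required set. The time is $2^{O(R\Lambda^6)}=2^{O(\eta^{-1/2}\log^{10}U)}$. ∎

## 5 A Matching EPTAS for WMRF Rewards

**Theorem 5.1.** *For WMRF rewards given by a value oracle and $\varepsilon\in(0,1/2)$, a set $S$ with $g(S)\ge(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $2^{O(\varepsilon^{-1/4}\log^{10}(1/\varepsilon))}$ times a polynomial in the input size.*

We reduce the instance to $\mathrm{poly}(1/\varepsilon)$ agents and apply Theorem 4.1 with $\eta=\sqrt\varepsilon$. By rescaling $\varepsilon$, it suffices to achieve $1-O(\varepsilon)$ when $1/\varepsilon$ is a sufficiently large perfect square. We assume $\mathrm{OPT}>0$, since otherwise $\emptyset$ is optimal.

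### 5.1 Reducing the Number of Agents

**Normalization.** Let $S^\star$ be an optimal independent set, let $i_0$ be its heaviest agent, and put $\rho=1-t(S^\star)$ and $S^\circ=S^\star-i_0$. As in [FSS26], we compare $S^\star$ with $S^\star-i$, which gives $t_i(w(S^\star)-w_i)\le\rho w_i$. Each $i\in S^\circ$ has $w_i\le w(S^\star)/2$, so summing yields $t(S^\circ)\le2\rho$.

Guess $i_0$ and a number $W=2^jw_{i_0}$ with $W/2\le w(S^\star)\le W$, where $0\le j\le\lceil\log_2n\rceil$. From now on we work in $\mathcal M/i_0$, with
$$u_0=\frac{w_{i_0}}W,\qquad u_i=\frac{w_i}W,\qquad v_i=\frac{t_i}{1-t_{i_0}},\qquad G(S)=(u_0+u(S))(1-v(S)).$$
On independent sets, $g(S+i_0)=W(1-t_{i_0})G(S)$, so $S^\circ$ maximizes $G$. We have $u_0+u(S^\circ)\in[1/2,1]$ and $v(S^\circ)\le2/3$. Thus $G(S^\circ)\in[1/6,1]$, and an additive error of $O(\varepsilon)$ suffices.

Let $a_i=u_i+v_i$, and discard agents with $a_i>2$. Call an agent *large* if $a_i>\varepsilon$, and *tiny* if $a_i\le\varepsilon^2$. The set $S_L$ of large agents in $S^\circ$ has at most $2/\varepsilon$ elements. The next lemma, proved in Appendix A, nearly determines the other agents.

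**Lemma 5.2.** *In polynomial time one can list independent sets of non-large agents such that one of them, $I$, has a subset $J$ with the following properties: $|I\setminus J|\le|S_L|$, the set $S_L\cup J$ is independent, and*
$$u(S_L\cup J)\ge u(S^\circ),\qquad v(S_L\cup J)\le v(S^\circ)+\varepsilon.$$

**Setting the tiny agents aside.** Guess $I$, and let $I_0$ be its set of tiny agents. Let $E_1$ consist of $I\setminus I_0$ and all large agents. Put $B=S_L\cup(J\setminus I_0)\subseteq E_1$.

Since $v(S_L\cup J)\le3/4$ and $G(S_L\cup J)\le1$, we have $u_0+u(S_L\cup J)\le4$. Hence $a(B)\le5$ and $|B|\le5/\varepsilon^2$. The set $B\cup I_0$ consists of $S_L\cup J$ and further tiny agents of total $a$-value at most $2\varepsilon$.

**Rounding.** On $E_1$, round $u_i,v_i$ up to multiples $\bar u_i,\bar v_i$ of $\varepsilon^3$. Each number grows by at most $\varepsilon a_i$. There are $O(\varepsilon^{-6})$ *types* $(\bar u_i,\bar v_i)$. From each type, keep an independent set that is maximal subject to having at most $5/\varepsilon^2$ elements. The set $E$ of kept agents has size $O(\varepsilon^{-8})$.

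Suppose $e\in B$ is not kept. The kept set of its type either spans $e$ or is larger than $B-e$. In both cases it has an element outside $\mathrm{span}(B-e)$, which can replace $e$. Repeating this gives an independent set $B_0\subseteq E$ with the same number of agents of each type as $B$.

### 5.2 Putting It All Together

*Proof of Theorem 5.1.* Let
$$P_1=u_0+u(I_0)+\bar u(B_0),\qquad P_2=1-v(I_0)-\bar v(B_0).$$
By Section 5.1, $P_1\ge u_0+u(S^\circ)$ and $P_2\ge1-v(S^\circ)-8\varepsilon$. Also $P_1\in[1/2,5]$ and $P_2\in[1/4,1]$. In particular, $P_1P_2\ge G(S^\circ)-O(\varepsilon)$.

Guess a multiple $\mu\in(0,20]$ of $\varepsilon$ with $|\mu-P_1/P_2|\le\varepsilon$. Apply Theorem 4.1 on $E$ with
$$d=\varepsilon^{-3}(\bar u+\bar v),\qquad\ell=\varepsilon^{-4}(\mu\bar v-\bar u),\qquad\eta=\sqrt\varepsilon,\qquad U=\Theta(\varepsilon^{-8}).$$
Extend each listed set greedily by agents of $I_0$, keeping it independent, and add $i_0$. Return the best set over all guesses, or $\emptyset$ if that is better. The number of guesses is polynomial in $n$ and $1/\varepsilon$, which gives the stated time.

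For the correct guesses, let $X$ be the listed set that matches $B_0$. Write $\alpha=\bar u(X)-\bar u(B_0)$ and $\beta=\bar v(X)-\bar v(B_0)$. Then
$$\alpha\ge\mu\beta,\qquad|\alpha+\beta|\le6\sqrt\varepsilon,\qquad a(X)\le6.$$
With $\beta_0=(\alpha+\beta)/(1+\mu)$, we get $\beta\le\beta_0$, $\alpha\ge\mu\beta_0$ and $|\beta_0|\le6\sqrt\varepsilon$. All factors below are positive for small $\varepsilon$, so
$$(P_1+\alpha)(P_2-\beta)\ge(P_1+\mu\beta_0)(P_2-\beta_0)=P_1P_2+\beta_0(\mu P_2-P_1)-\mu\beta_0^2\ge P_1P_2-O(\varepsilon).$$

The set $X$ has at most $6/\varepsilon$ large agents, and the rest of $X\cup I_0$ lies in the independent set $I$. So the greedy extension $S$ of $X$ omits at most $6/\varepsilon$ agents of $I_0$. Accounting for these and for the rounding,
$$u_0+u(S)\ge P_1+\alpha-12\varepsilon,\qquad1-v(S)\ge P_2-\beta.$$
Since $P_2-\beta\le1$, we conclude that $G(S)\ge G(S^\circ)-O(\varepsilon)$. ∎

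**Corollary 5.3.** *For WMRF rewards with $n$ agents, error $\varepsilon=(\log n)^{-4+o(1)}$ is achievable in polynomial time with value queries. No randomized algorithm with $\mathrm{poly}(n)$ value and demand queries achieves error $o((\log n)^{-4})$.*

*Proof.* For the first claim, take $\varepsilon=(\log\log n)^{40}/\log^4n$ in Theorem 5.1, for large $n$. For the second, we may assume $\varepsilon\ge n^{-4}$. Theorem 3.1 then has $2k\le2n$ and $k=\omega(\log n)$. Replacing $\varepsilon$ by $16\varepsilon$ ensures $2k\le n$, and we pad the instance with agents of weight zero. ∎

## Appendix A: Deferred Proof from Section 5

*Proof of Lemma 5.2.* For $\mu\ge0$, call a sequence of non-large agents *$\mu$-sorted* if it is nonincreasing in $u_i-\mu v_i$, contains all those of positive value, and contains none of negative value. In any matroid, the greedy algorithm along such a sequence maximizes $u-\mu v$ over independent sets of non-large agents.

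Let $\mu$ increase from $0$ to $\infty$. The lines $u_i-\mu v_i$ cross each other or zero $O(n^2)$ times. This gives a polynomially long list of sequences, each $\mu$-sorted for some $\mu$. Each is obtained from the previous one by swapping two neighbors or deleting the last agent. The first is $0$-sorted, and the last contains only agents with $v_i=0$.

Output the greedy set $I_j$ of every sequence $j$. For the analysis, let $J_j$ be the greedy set of the same sequence after contracting $S_L$. Greedy takes an agent exactly when its predecessors do not span it, so $J_j\subseteq I_j$. Contraction lowers the rank of any set by at most $|S_L|$, so $|I_j\setminus J_j|\le|S_L|$. Also, $J_j\setminus J_{j+1}$ has at most one element, so $v(J_j)\le v(J_{j+1})+\varepsilon$.

Put $S'=S^\circ\setminus S_L$, which is independent after the contraction. If $v(J_1)\le v(S')$, take $j=1$; the set $J_1$ maximizes $u$. Otherwise, take the last $j$ with $v(J_j)>v(S')$. This is not the final index, so $v(J_j)\le v(S')+\varepsilon$. For the corresponding $\mu$,
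$$u(J_j)\ge u(S')+\mu\big(v(J_j)-v(S')\big)\ge u(S').$$
In both cases, $I=I_j$ and $J=J_j$ have the required properties. ∎
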